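# No Algorithm Approximates the Secrecy Capacity Region of Degraded Broadcast Channels with a Less Capable Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a transmitter that sends private messages over a discrete memoryless degraded broadcast channel and must hide them from an external eavesdropper. The secrecy capacity region is known when every receiver is less noisy than the eavesdropper. We ask how far this assumption can be relaxed. We first give a single-letter region, for any number of receivers, when the assumption is dropped for the weakest receiver. Our main result concerns two degraded receivers that are both more capable than the eavesdropper. We prove that no algorithm, given such a channel with finite alphabets and rational transition probabilities, approximates its secrecy capacity region to within one nat. The alphabets are part of the input. The proof is a reduction from subgroup tests. We also show that, for every block length $\ell$, there is a channel in this class on which the $\ell$-letter secret superposition region and the $\ell$-letter Marton-type inner bound are strictly suboptimal.

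## I. Introduction

Shannon [1] made secrecy a question of information theory, and Wyner [2] showed that channel noise can take the place of a key. Wyner's eavesdropper was degraded. Csiszár and Körner [3] removed that assumption, so that with one receiver the secrecy capacity has a single-letter formula for every eavesdropper.

Bagherikaram, Motahari and Khandani [4] studied two receivers with private messages and an external eavesdropper. Their main theorem states that secret superposition coding is optimal when $X\to Y_1\to Y_2\to Z$. Ekrem and Ulukus [6] independently treated any number of degraded receivers, and required only that each be less noisy than the eavesdropper. Benammar and Piantanida [8] gave a general Marton-type inner bound. They showed it to be tight for several classes, including the one in which $Y_1$ is less noisy than $Y_2$ and $Z$ is degraded with respect to $Y_1$.

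These results leave open whether the step from Wyner to Csiszár and Körner can be repeated for a degraded broadcast channel. A remark in [5] asserts that only the legitimate receivers need to be degraded. After "degraded" and "less noisy", the next classical order is "more capable" [7], and without secrecy superposition coding is optimal under all three [9].

In this paper, we determine where the characterization stops.

1. If at most one of the degraded receivers is incomparable with the eavesdropper in the less noisy order, the region has a single-letter formula (Theorem 1 and Remark 2). This is a short extension of [4], [6].
2. With two degraded receivers that are only more capable than the eavesdropper, no algorithm approximates the region (Theorem 2). This is our main result.
3. In the same class, no fixed block length makes secret superposition coding or the inner bound of [8] optimal (Theorem 3). In particular, the remark in [5] needs a further assumption.

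Theorem 2 rests on the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick [11], [12]. That theorem was used in [13] to prove that quantum capacity is uncomputable. Uncomputability is also known for relay, interference and Gaussian network models; see [14] and the work reviewed there. Without secrecy, Marton's bound was recently shown to be suboptimal [10]. In our setting the broadcast channel itself is degraded, and deleting any one of the three outputs leaves a problem with a single-letter solution. The reduction therefore has to use the interaction of the two messages with the secrecy constraint.

Section II gives the model and the results that we quote. Section III proves the single-letter theorem. Section IV states the main results and reduces them to one proposition. Section V proves that proposition with quantized Gaussian channels, and Section VI concludes.

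## II. Preliminaries

Logarithms are natural. A channel $P(y_1,\dots,y_K,z|x)$ has finite alphabets and is memoryless. A stochastic encoder maps independent uniform messages $W_1,\dots,W_K$ to $X^n$, and receiver $k$ estimates $W_k$ from $Y_k^n$.

**Definition 1.** A rate tuple is achievable if there are codes of these rates whose error probability and leakage $\frac1nI(W_1,\dots,W_K;Z^n)$ tend to zero. The secrecy capacity region $\mathcal C$ is the closure of the set of achievable tuples.

The region depends only on the marginal channels. We therefore take degraded receivers to be physically degraded, and $Z$ to be conditionally independent of them given $X$.

**Definition 2.** $Y$ is *less noisy* than $Z$ if $I(U;Y)\ge I(U;Z)$ whenever $U\to X\to(Y,Z)$. It is *more capable* than $Z$ if $I(X;Y)\ge I(X;Z)$ for every input law.

**Definition 3.** A *subgroup test* consists of a finite set $\mathcal S$ of generators, a ball $\mathcal W$ of radius at least one in the free group on $\mathcal S$, and a rational function $\mathrm{rej}:2^{\mathcal W}\to[0,1]$. Permutations $\pi=(\pi_s)_{s\in\mathcal S}$ of $[n]$ define a right action $i\mapsto i\cdot w$. Put
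$$\mathrm{rej}(\pi)=\frac1n\sum_{i=1}^n\mathrm{rej}(\{w\in\mathcal W:i\cdot w=i\}),\qquad r_n=\min_\pi\mathrm{rej}(\pi).$$

The number $1-\inf_nr_n$ is the sofic value of the test. We use three known facts.

**Fact 1** ([11, Theorems 7.3 and 7.4], [12, Theorem 2.31]). No algorithm, given a subgroup test and a positive rational tolerance, approximates $\inf_nr_n$ within that tolerance.

**Fact 2** ([15], [16]). Let the random vector $F$ take finitely many values, and let $G=M^{1/2}F+N$ with $M\succeq0$ and $N$ standard Gaussian. Put $\Sigma=\mathrm{Cov}(F|G)$. The first and second derivatives of $I(F;G)$ with respect to $M$, in a feasible direction $\Delta$, are $\frac12\mathbb E\,\mathrm{tr}(\Delta\Sigma)$ and $-\frac12\mathbb E\,\mathrm{tr}(\Delta\Sigma\Delta\Sigma)$.

**Fact 3** ([17]). A law $P$ on $n$-tuples can be coupled with a product law $Q$ so that the expected Hamming distance is at most $\sqrt{nD(P\|Q)/2}$.

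## III. Degraded Channels with One Unconstrained Receiver

In this section the weakest receiver has no prescribed relation to the eavesdropper.

**Theorem 1.** *Let $K\ge2$ and $X\to Y_1\to\dots\to Y_K$, and let $Y_{K-1}$ be less noisy than $Z$. Then $\mathcal C$ is the closure of the set of nonnegative tuples satisfying*
$$R_k\le\alpha_k:=I(U_k;Y_k|U_{k+1})-I(U_k;Z|U_{k+1}),\qquad k=1,\dots,K,\tag{1}$$
*for some Markov chain $U_{K+1}\to U_K\to\dots\to U_1=X$. Given $U_{k+1}$, the variable $U_k$ needs at most $|\mathcal X|+K$ values, and $U_{K+1}$ needs at most $K+1$.*

**Remark 1.** If $Y_K$ is also less noisy than $Z$, removing the conditioning on $U_{K+1}$ does not decrease $\alpha_K$. We then recover the regions of [4] and [6]. The converse below is an adaptation of the one in [6]; the extra conditioning variable appears for two receivers in [8].

**Remark 2.** If $Z$ is less noisy than some receiver, that receiver has rate zero and can be deleted. Hence Theorem 1, with [3] when one receiver remains, covers every degraded channel in which at most one receiver is incomparable with $Z$ in the less noisy order.

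*Proof.*

*Achievability.* We use only that the receivers are degraded and that all $\alpha_k\ge0$.

1) *Codebook generation.* Fix $\eta>0$ and draw a public i.i.d. sequence $U_{K+1}^n$. For $k=K,\dots,1$, superimpose codewords $U_k^n$ indexed by a message of rate $(\alpha_k-\eta)^+$ and a random index of rate $(I(U_k;Z|U_{k+1})-\eta)^+$.

2) *Encoding and decoding.* The encoder chooses the random indices $L$ uniformly. Receiver $k$ decodes layers $K,\dots,k$ in turn. The total rate of layer $j$ is zero or below $I(U_j;Y_j|U_{j+1})$, so the error probability vanishes.

3) *Equivocation calculation.* Given all messages $W$, the eavesdropper can decode $L$ layer by layer. Conditionally on the codebook, Fano's inequality gives
$$I(W;Z^n)\le nI(X;Z|U_{K+1})-H(L)+o(n)\le nK\eta+o(n).$$
Select a good codebook by Markov's inequality and let $\eta\to0$.

*Converse.* Put $V_{ki}=(W_{k+1}^K,Y_k^{i-1},\dots,Y_K^{i-1},Z_{i+1}^n)$, $U_{ki}=(W_k,V_{ki})$ and $U_{K+1,i}=V_{Ki}$. Fano's inequality, secrecy and the Csiszár sum identity [3] give
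$$\begin{aligned}nR_k&\le I(W_k;Y_k^n|W_{k+1}^K)-I(W_k;Z^n|W_{k+1}^K)+o(n)\\&=\sum_i\big[I(W_k;Y_{ki}|V_{ki})-I(W_k;Z_i|V_{ki})\big]+o(n).\end{aligned}$$
For $k=K$ this has the form (1). For $k<K$, the variable $V_{ki}$ contains $U_{k+1,i}$, and we add
$$I(V_{ki};Y_{ki}|U_{k+1,i})-I(V_{ki};Z_i|U_{k+1,i})\ge0.$$
For $k=1$ we also add $I(X_i;Y_{1i}|U_{1i})-I(X_i;Z_i|U_{1i})\ge0$. Including a uniform time index in all auxiliaries yields (1). The cardinality bounds follow by applying Carathéodory's theorem in each layer. ∎

## IV. Degraded Channels with a Less Capable Eavesdropper

Let $\mathcal D$ be the class of two-receiver channels with rational transition probabilities in which $Y_2$ is a function of $Y_1$ and is more capable than $Z$. Then $Y_1$ is also more capable than $Z$.

**Theorem 2.** *No algorithm, given a channel in $\mathcal D$, returns a rational polygon within Hausdorff distance one nat of $\mathcal C$.*

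**Theorem 3.** *For every $\ell\ge1$ there is a channel in $\mathcal D$ for which $\mathcal C$ is strictly larger than the closed convex hull of the nonnegative pairs satisfying*
$$\begin{aligned}\ell R_2&\le I(U;Y_2^\ell|T)-I(U;Z^\ell|T),\\ \ell(R_1+R_2)&\le I(V;Y_1^\ell|U)+I(U;Y_2^\ell|T)-I(V;Z^\ell|T)\end{aligned}\tag{2}$$
*for some $T\to U\to V\to X^\ell$.*

**Remark 3.** Region (2) is secret superposition coding over $\ell$ letters, with prefixing and time sharing. It contains the $\ell$-letter form of the inner bound [8, Theorem 2], and hence that of [4, Theorem 1]. To see this, take $U=(T,Q,U_2)$ and $V=(U,U_1)$ in the notation of [8], and use $I(U_1;Y_1|TQ)-I(U_1;U_2|TQ)\le I(V;Y_1|U)$. Theorem 3 does not depend on Fact 1.

**Remark 4.** In $\mathcal D$ the two individual capacities and the sum capacity are single-letter, by [3]. Theorem 2 rules out, for general weighted sum rates, any formula that maximizes a computable continuous expression over auxiliaries of computably bounded size and block length. It makes no claim about fixed alphabets, about a single channel, or about formulas with unbounded auxiliaries.

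For an integer $\kappa\ge1$, let $\sigma=\max_{\mathcal C}\{\kappa R_1+(\kappa+1)R_2\}$ and
$$\sigma_n=\frac1n\sup_{U,X^n}\Big\{(\kappa+1)\big[I(U;Y_2^n)-I(U;Z^n)\big]+\kappa\big[I(X^n;Y_1^n|U)-I(X^n;Z^n|U)\big]\Big\}.\tag{3}$$

**Lemma 1.** *In $\mathcal D$, $\sigma=\sup_n\sigma_n$. Every pair in (2) satisfies $\kappa R_1+(\kappa+1)R_2\le\sigma_\ell$.*

*Proof.* The more capable order passes to $n$-letter channels by the Csiszár sum identity. Hence, for $U\to V\to X^n$,
$$I(V;Y_1^n|U)-I(V;Z^n|U)\le I(X^n;Y_1^n|U)-I(X^n;Z^n|U).$$
This proves the second claim, after conditioning on $T$. With $U=W_2$ and $V=(W_1,W_2)$, Fano's inequality and secrecy give $\sigma\le\sup_n\sigma_n$.

For the reverse inequality, apply the scheme of Section III to blocks of $n$ letters. The second bracket in (3) is nonnegative. If the first is nonnegative, take $U_3$ constant and $U_2=U$. Otherwise take $U_3=U_2=U$. ∎

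**Proposition 1.** *From a subgroup test one can compute positive rationals $\zeta_0,c_1,c_2$ with the following property. From any rational $\zeta\in(0,\zeta_0)$ one can compute a channel in $\mathcal D$, an integer $\kappa$, a rational $\varepsilon>0$ and a computable real $\beta$ such that*
$$\left|\frac{\beta-\sigma_n}{\zeta\varepsilon^2}-r_n\right|\le c_1\zeta^{c_2}\qquad\text{for every }n.\tag{4}$$

*Proof of Theorems 2 and 3.* The $N$-fold product of a channel in $\mathcal D$ lies in $\mathcal D$ and has region $N\mathcal C$. An algorithm as in Theorem 2 would therefore compute $\sigma$ to any accuracy. By Lemma 1 and (4), it would compute $\inf_nr_n$ to any accuracy, contrary to Fact 1.

For Theorem 3, take one generator $s$, and reject exactly the sets that contain one of $s,s^2,\dots,s^\ell$. Then $r_\ell=1$, while a cycle shows that $r_{\ell+1}=0$. For small $\zeta$, (4) gives $\sigma\ge\sigma_{\ell+1}>\sigma_\ell$. Now apply Lemma 1. ∎

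The next lemma turns (3) into a problem about three channels $A,B,C$ with a common input $\Xi\in\mathcal X_0$. Given $c:\mathcal X_0\to\mathbb R$ and a law $P$ of $\Xi^n$, define
$$\Psi(P)=\frac1n\Big[\kappa I(\Xi^n;A^n)+I(\Xi^n;B^n)-(\kappa+1)I(\Xi^n;C^n)+\sum_i\mathbb E\,c(\Xi_i)\Big],$$
$$\Psi_n^*=\sup_{U,\Xi^n}\Big\{\frac{\kappa+1}nI(\Xi^n;C^n)+\mathbb E_U\Psi(P_{\Xi^n|U})\Big\}.$$

**Lemma 2.** *Let $A,B,C$ be finite rational channels, with $C$ a function of $A$ and more capable than $B$. Let $c$ be computable. For every rational $\tau>0$, one can compute a channel in $\mathcal D$ and a constant $\beta_0$ such that $|\sigma_n-\beta_0-\Psi_n^*|\le\tau$ for all $n$.*

*Proof.* We mask $B$ by a randomly sampled pad, in the spirit of [18]. We produce $c$ by rarely revealed large labels, a device similar to one in [10].

Identify the output alphabet of $B$ with $\mathbb Z_q$. Put $h(\xi)=H(B|\Xi=\xi)$ and $\omega=\ln|\mathcal X_0|$. Fix a small rational $\nu>0$ and a large integer $N$. Choose a constant $c_0$ and positive integers $L_{\max}(\xi)$ with
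$$\Big|\nu\ln L_{\max}(\xi)+h(\xi)-\frac{c(\xi)}{\kappa+1}-c_0\Big|\le\nu .$$
The input is $X=(\Xi,S,L)$, where $S\in\mathbb Z_q^N$ and $1\le L\le L_{\max}(\Xi)$. The channel draws $J$ uniformly from $[N]$. It lets $\tilde L$ equal $L$ with probability $\nu$ and be erased otherwise. The outputs are
$$Y_1=(A,S,\tilde L),\qquad Y_2=(C,S,\tilde L),\qquad Z=(J,B+S_J).$$
This channel is in $\mathcal D$, because
$$I(X;Y_2)\ge H(S)+I(\Xi;C|S)\ge H(S)+I(\Xi;B|S)\ge I(X;Z).$$

Omitting the superscripts $n$, the expression in braces in (3) equals
$$(\kappa+1)[I(X;Y_2)-I(X;Z)]+\kappa I(X;Y_1|Y_2,U)+I(X;Z|U)-I(X;Y_2|U).\tag{5}$$

For the upper bound we have
$$\begin{aligned}I(X;Y_2)&\le H(S)+I(\Xi;C)+\nu\sum_i\big(\omega+\mathbb E\ln L_{\max}(\Xi_i)\big),\\ I(X;Z)&\ge\frac{H(S)-n\omega}N-\sum_i\mathbb E\,h(\Xi_i).\end{aligned}$$
The second line follows from Shearer's inequality, $H(S_J|J,\Xi)\ge H(S|\Xi)/N$. The remaining terms satisfy
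$$\begin{aligned}I(X;Y_1|Y_2,U)&\le I(\Xi;A|C,S,U),\\ I(X;Z|U)-I(X;Y_2|U)&\le I(\Xi;B|S,U)-I(\Xi;C|S,U).\end{aligned}$$
Put $\beta_0=(\kappa+1)((N-1)\ln q+c_0)$ and use $H(S)\le nN\ln q$. Taking $(U,S)$ as the auxiliary in $\Psi_n^*$, we get
$$\sigma_n\le\beta_0+\Psi_n^*+(\kappa+1)(\nu+\nu\omega+\omega/N).$$

For the lower bound, start with any $(U_0,\Xi^n)$. Draw independent uniform pads $S_i$ and independent uniform labels $L_i(\xi)$ for all $i,\xi$. Send $L_i=L_i(\Xi_i)$, and let $U$ consist of $U_0$, the pads and all the labels. Then
$$\begin{aligned}I(X;Y_2)&\ge nN\ln q+I(\Xi;C)+\nu\sum_i\mathbb E\ln L_{\max}(\Xi_i),\\ I(X;Z)&=n\ln q-\sum_i\mathbb E\,h(\Xi_i).\end{aligned}$$
Given $U$ and the erasure pattern, $\tilde L^n$ has entropy at most $n\nu\omega$. Thus (5) gives $\sigma_n\ge\beta_0+\Psi_n^*-(\kappa+1)(\nu+\nu\omega)$. Take $\nu$ small and $N$ large. ∎

## V. Gaussian Test Channels

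In this section we prove Proposition 1. Each channel use represents a point of a permutation action. A Gaussian observation rewards pairs of uses whose signals cancel, and we show that near-optimal cancellation defines permutations.

Put $\delta=\zeta^2$. The parameters are chosen in the order $\zeta,\varepsilon,\kappa$, with $\varepsilon$ small and $\kappa$ large in terms of the earlier ones. All thresholds below are computable.

From now on, $O(\cdot)$ has a constant computable from the test, and the constant in $O_\zeta(\cdot)$ may also depend on $\zeta$. The symbol $o(1)$ denotes a quantity bounded by $O(1)$ times a fixed positive power of $\zeta$. These bounds are uniform in $n$ and in the input law. We write $o(n)=n\,o(1)$ and $o(\delta)=\delta\,o(1)$, and "most" means all but $o(n)$. By Markov's inequality, nonnegative terms that sum to $o(n)$ are mostly $o(1)$.

### A. The channels

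Choose $m\ge2$ with $2^m>|\mathcal W|$. Let $\mathcal K=\mathcal S\times(\mathbb F_2^m\setminus\{0\})$, $d=|\mathcal K|$ and $a=(d+1)/4$. Give the elements $k\in\mathcal K$ the distinct weights $\lambda_k\in\{1,\dots,d\}$. Assign to $k=(s,\chi)$ a word $w(k)$ so that, for each $s$, the assigned words are exactly those with $w,sw\in\mathcal W$. The empty word is $\emptyset$.

A letter is $\xi=(\xi^\circ,\mu)$, where
$$\xi^\circ=(b,b',e,r,r'),\qquad b,b'\in(\mathbb F_2^m)^{\mathcal S},\quad e\in\{0,1\}^{\mathcal W},\quad r,r'\in\{\pm1\}^{\mathcal K}.$$
We identify the values of $\xi^\circ$ with a cyclic group $\mathbb Z_{q_0}$, and $\mu\in\mathbb Z_{q_0}$ is a mask. For $k=(s,\chi)$ and $w\in\mathcal W$, define the *features*
$$u_k=(-1)^{\chi\cdot b_s},\quad u_k'=(-1)^{\chi\cdot b_s'},\quad v_k=\frac{r_ke_{w(k)}}{\sqrt\delta},\quad v_k'=\frac{r_k'e_{sw(k)}}{\sqrt\delta},\quad z_w=\frac{e_w-\delta}{\sqrt{\delta(1-\delta)}}.$$
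Let $f=(u,u',v,v',z)$. We specify four symmetric matrices by their quadratic forms:
$$\begin{aligned}M_0(f)&=\delta^{-1}(|u|^2+|u'|^2),\\ \Delta(f)&=\sum_k\big[2\lambda_k(u_kv_k-u_k'v_k')+\delta\lambda_k^2(v_k^2+v_k'^2)\big],\\ W(f)&=|v|^2+z_\emptyset^2+\delta(|v'|^2+|z|^2),\\ D(f)&=\delta\varepsilon(|u|^2+|u'|^2)+(\delta\varepsilon)^{-1}\sum_k\lambda_k^2(v_k^2+v_k'^2).\end{aligned}$$
Completing squares shows that $M_0+\Delta\succeq0$ and $D+\Delta\succeq0$.

The channel $\mathsf O(M,\rho)$ outputs $(\varepsilon M)^{1/2}f$ plus standard Gaussian noise. With probability $\rho$ it also outputs the *triple* $(b,J,\mu+J\xi^\circ)$, where $J$ is a uniform bit; otherwise the triple is erased. Put $\rho=(\kappa-\delta^2\varepsilon)/(\kappa+1)\ge\frac12$ and
$$A=\mathsf O(M_0+D/\kappa,1),\qquad B=\mathsf O(M_0+\Delta+W,0),\qquad C=\mathsf O(M_0,\rho).$$
We realize $A$ as $C$ together with the unerased triple and an independent Gaussian observation with matrix $D/\kappa$. Then $C$ is a function of $A$.

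For a law $P$ of $\Xi^n$, let $n\phi(M,\rho)$ be the divergence of the output of $\mathsf O(M,\rho)^{\otimes n}$ from a product reference law. Under the reference law the Gaussian vectors are standard, the triples are uniform, and the erasure probability is unchanged. Write $\phi(M)=\phi(M,0)$, and put
$$\mathrm{cost}(P)=\frac1{n\delta}\sum_i\mathbb E\big[e_{i\emptyset}\,\mathrm{rej}(\{w:e_{iw}=1\})\big].$$
Each mutual information in $\Psi$ equals a sum of per-letter expected divergences minus $n\phi$. We can therefore choose a computable $c$ such that $\Psi=-\mathcal L$, where
$$\mathcal L(P)=\kappa\phi(M_0+D/\kappa,1)+\phi(M_0+\Delta+W)-(\kappa+1)\phi(M_0,\rho)+\zeta\varepsilon^2\mathrm{cost}(P).$$
We split this as
$$\mathcal L=\mathcal L_1+\mathcal L_2+\phi(M_0+\Delta+W)-\phi(M_0)+\zeta\varepsilon^2\mathrm{cost},\tag{6}$$
with
$$\mathcal L_1=\kappa[\phi(M_0+D/\kappa,1)-\phi(M_0,1)],\qquad \mathcal L_2=\kappa\phi(M_0,1)+\phi(M_0)-(\kappa+1)\phi(M_0,\rho).$$

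Under a given law, regard the centered features $\bar f_{i\alpha}$ as vectors in $L^2$, and define the operator
$$\widehat M=\sum_i\sum_{\alpha,\alpha'}M_{\alpha\alpha'}\,\bar f_{i\alpha}\otimes\bar f_{i\alpha'}.$$
For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_1$ is the trace norm. For $\phi(\cdot,0)$ and $\phi(\cdot,1)$, Fact 2 gives the derivatives in a direction $M'$:
$$\partial_{M'}\phi=\frac\varepsilon{2n}\sum_i\mathbb E\,M'(m_i),\qquad \partial_{M'}^2\phi=\frac{\varepsilon^2}{2n}\mathbb E\|\widehat{M'}\|^2.\tag{7}$$
Here $m_i$ is the mean of $f_i$ given the entire output, and the operator is formed under the same conditional law. In particular, $\phi$ is convex in $M$.

### B. Achievability

Let $\mathsf C$ be the capacity of $C$. The last component of the triple contributes at most $\rho\ln q_0$ to it. The rest of $C$ is a symmetric channel with input $(b,b')$. Hence $\mathsf C$ is attained when $(b,b',\mu)$ is uniform and $\mu$ is independent of $\xi^\circ$. It is a computable number.

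**Lemma 3.** *For every $n$ there is a pair $(U,\Xi^n)$ with $I(\Xi^n;C^n)=n\mathsf C$ such that every conditional law given $U$ satisfies*
$$\mathcal L\le\varepsilon^2\big(a+\zeta r_n+O(\delta)\big).$$

*Proof.* 1) *Input law.* Fix an action attaining $r_n$. Draw independent uniform variables $b_{is},r_{ik},\mu_i$ and independent Bernoulli($\delta$) variables $E_i$. Call these the base variables. Let $U=(U_{js})$ be an independent uniform array over $\mathbb F_2^m$. For $k=(s,\chi)$, set
$$b'_{js}=b_{j\cdot s,s}+U_{js},\qquad r'_{jk}=(-1)^{\chi\cdot U_{js}}r_{j\cdot s,k},\qquad e_{jw}=E_{j\cdot w}.$$
Unconditionally the pairs $(b_i,b_i')$ are i.i.d. uniform, and the masks are independent of everything else. So $I(\Xi^n;C^n)=n\mathsf C$.

Now fix $U$. All features have mean zero and variance one, and
$$(u'_{jk},v'_{jk})=\pm(u_{j\cdot s,k},v_{j\cdot s,k}).\tag{8}$$
Given $E_i=1$, the set $\{w:e_{iw}=1\}$ is the stabilizer of $i$ in $\mathcal W$, except with probability at most $|\mathcal W|\delta$. Hence $\mathrm{cost}=r_n+O(\delta)$.

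2) *Low-SNR expansion.* For $M\succeq0$ of norm $O_\zeta(1)$, we claim that
$$\phi(M)=\frac{\varepsilon^2}{4n}\|\widehat M\|^2+O_\zeta(\varepsilon^{5/2}).\tag{9}$$
Call two letters neighbors if they use a common base variable. Each letter has $O(1)$ neighbors. Consider the observation with matrix $tM$, where $0\le t\le1$. By Jensen's inequality, $\mathbb E\,M(m_i)$ decreases if we keep only the outputs of the neighbors of $i$. It increases if we reveal all base variables that no neighbor of $i$ uses.

In either case only $O(1)$ outputs matter, and $f_i$ is independent of the revealed variables. Write the relevant observation as $G=\sqrt{t\varepsilon}\,\psi+N$, where $\psi$ is bounded. Bayes' formula gives
$$m_i=\sqrt{t\varepsilon}\,\mathbb E[f_i\psi^{\mathsf T}]G+O_\zeta\big(\varepsilon\exp(O_\zeta(|G|))\big).$$
The block of $\mathbb E[f_i\psi^{\mathsf T}]$ at letter $j$ is $\mathrm{Cov}(f_i,f_j)M^{1/2}$ in both cases. Indeed, neighbors use no revealed variable, and the other letters remain independent of $f_i$. Thus $\sum_i\mathbb E\,M(m_i)=t\varepsilon\|\widehat M\|^2+O_\zeta(n\varepsilon^{3/2})$. Integrating (7) over $t$ proves (9).

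3) *The Gaussian term.* By (8), the mixed terms of $\widehat\Delta$ cancel, so $\|\widehat\Delta\|=O(\delta\sqrt n)$. The operator $\widehat\Delta+\widehat W$ then involves only $v,v',z$, which are independent of $u,u'$. The $4an$ features $v_{ik},z_{i\emptyset}$ are orthonormal. Therefore (9) gives, for small $\varepsilon$,
$$\phi(M_0+\Delta+W)-\phi(M_0)=\varepsilon^2(a+O(\delta)).$$

4) *The term $\mathcal L_1$.* The triples determine $u,u'$ and are independent of $v,v'$. So $\mathcal L_1=d\delta\varepsilon^2+\kappa\phi(D_v/\kappa)$, where $D_v$ is the $(v,v')$ block of $D$. The argument for (9), with small parameter $1/\kappa$, shows that $\phi(D_v/\kappa)$ is of order $\kappa^{-2}$. For large $\kappa$, therefore, $\mathcal L_1=O(\delta\varepsilon^2)$.

5) *The term $\mathcal L_2$.* Given the Gaussian observation $G^n$ with matrix $M_0$, the triples are independent. Hence $\phi(M_0,\cdot)$ is affine, and
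$$\mathcal L_2=\delta^2\varepsilon\,\frac{I(b^n;G^n)}n\le d\delta\varepsilon^2.$$
Substitution in (6) completes the proof. ∎

### C. Converse

Let $\Gamma$ be the covariance matrix of the $4an$ features $v_{ik},z_{i\emptyset}$. We first show that four conditions force an input law to describe an action. We then derive these conditions from a bound on $\mathcal L$.

**Lemma 4.** *Suppose that a law of $\Xi^n$ satisfies*

1. $D(P_{b^n}\|\mathrm{uniform})=o(n)$;
2. $\sum_i|\mathbb E(v_i,v_i',z_i)|^2\le\delta^2n$;
3. $\|\Gamma-I\|^2=o(n)$;
4. $\|\widehat\Delta\|^2=o(n)$.

*Then $\mathrm{cost}\ge r_n-o(1)$.*

*Proof.* Let $\mathbf U,\mathbf U',\mathbf V,\mathbf V':\mathbb R^{nd}\to L^2$ have the centered features $u,u',v,v'$ as columns. Let $\Lambda$ be diagonal, with entry $\lambda_k$ at index $(i,k)$. Put $p_{iw}=\Pr(e_{iw}=1)$. Condition 2 gives
$$\sum_{i,w}|p_{iw}/\delta-1|=o(n),\qquad\sum_{i,w}p_{iw}^2=O(n\delta^2).\tag{10}$$
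In particular, all four operators have norm $O(\sqrt n)$.

*Step 1: orthonormal approximations.* Enlarge the probability space as needed. By Fact 3, we can couple $b^n$ with a uniform sequence that differs from it in $o(n)$ letters on average. The characters $u^0_{ik}$ of this sequence form an isometry $\mathbf U_0$ with $\|\mathbf U-\mathbf U_0\|^2=o(n)$. By condition 3 and polar decomposition, there is an isometry $\mathbf V_0$ with centered columns and $\|\mathbf V-\mathbf V_0\|^2=o(n)$.

A unit vector $g$ in the range of $\mathbf U_0$ is a sum of independent centered terms, one for each letter. Each term is bounded by $\sqrt d$ times its $L^2$ norm, so $\mathbb Eg^4\le3+d$. Hölder's inequality gives
$$|\mathbb E\,gv_{ik}|^2=O\big(p_{i,w(k)}^{3/2}/\delta\big),$$
and likewise for $v'$. Taking the supremum over $g$ for each column, and using (10), we obtain
$$\|\mathbf U_0^{\mathsf T}\mathbf V\|^2+\|\mathbf U_0^{\mathsf T}\mathbf V'\|^2=O(n\sqrt\delta).\tag{11}$$

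*Step 2: separation of the weights.* The rank of $\widehat\Delta$ is at most $4dn$, so $\|\widehat\Delta\|_1=o(n)$. Its terms with coefficient $\delta$ have trace norm $O(\delta n)$. Thus
$$\|\mathbf U\Lambda\mathbf V^{\mathsf T}+\mathbf V\Lambda\mathbf U^{\mathsf T}-\mathbf U'\Lambda\mathbf V'^{\mathsf T}-\mathbf V'\Lambda\mathbf U'^{\mathsf T}\|_1=o(n).$$
Multiply by $\mathbf U_0^{\mathsf T}$ on the left and by $\mathbf V_0$ on the right. Put $\mathbf P=\mathbf U_0^{\mathsf T}\mathbf U'$ and $\mathbf Q=\mathbf V_0^{\mathsf T}\mathbf V'$. Using (11) and the bound $\|\mathbf A\mathbf B\|_1\le\|\mathbf A\|\|\mathbf B\|$, we get
$$\|\Lambda-\mathbf P\Lambda\mathbf Q^{\mathsf T}\|_1=o(n).\tag{12}$$
Let $c=(j,k)$ index the columns. Since $\mathbb Eu_c'^2=1$, the trace of (12) and the first bound in (10) give
$$\begin{aligned}&\sum_c\lambda_c\Big(|\mathbf P_c-\mathbf Q_c|^2+\|u_c'-\mathbf U_0\mathbf P_c\|_2^2+\|v_c'-\mathbf V_0\mathbf Q_c\|_2^2\Big)\\&\qquad=\sum_c\lambda_c\big(1+\mathbb Ev_c'^2-2\langle\mathbf P_c,\mathbf Q_c\rangle\big)=o(n).\end{aligned}\tag{13}$$
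Consequently,
$$\|\mathbf P\Lambda\mathbf P^{\mathsf T}-\Lambda\|_1=o(n),\qquad\sum_c(1-|\mathbf P_c|^2)=o(n).\tag{14}$$
Put $\mathbf O=\Lambda^{-1/2}\mathbf P\Lambda^{1/2}$. Then $\|\mathbf O\mathbf O^{\mathsf T}-I\|_1=o(n)$. Since $\mathbf O$ is square, the same holds for $\mathbf O^{\mathsf T}\mathbf O$. Therefore
$$\sum_{c',c}\mathbf O_{c'c}^2(\lambda_{c'}-\lambda_c)^2=\mathrm{tr}(\Lambda^2\mathbf O\mathbf O^{\mathsf T})+\mathrm{tr}(\Lambda^2\mathbf O^{\mathsf T}\mathbf O)-2\sum_c\lambda_c^2|\mathbf P_c|^2=o(n).$$
The weights are distinct integers. Hence the entries of $\mathbf P$ that join different $k$ have total squared mass $o(n)$. Write $\mathbf P^k_{ij}=\mathbf P_{(i,k),(j,k)}$. For most $j$ and all $k$,
$$\|u_{jk}'-g_{jk}\|_2=o(1),\qquad g_{jk}=\sum_i\mathbf P^k_{ij}u^0_{ik}.\tag{15}$$

*Step 3: permutations.* This step is a simple form of the dictatorship phenomenon in [19]. Fix $s$ and distinct nonzero $\chi,\chi'$. Let $k,k',k''$ correspond to $\chi,\chi',\chi+\chi'$, so that $u'_{jk}u'_{jk'}u'_{jk''}=1$. The variables $g_{jk}$ have bounded fourth moments, so we may replace the three factors one at a time by (15). For most $j$ this gives
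$$1-o(1)=\mathbb E[g_{jk}g_{jk'}g_{jk''}]=\sum_i\mathbf P^k_{ij}\mathbf P^{k'}_{ij}\mathbf P^{k''}_{ij}.$$
The three coefficient vectors have norm at most one. Each must therefore have an entry of modulus $1-o(1)$, and at the same index $i$. Varying $\chi,\chi'$, we obtain one index $i=\pi_s(j)$ for all $k$ belonging to $s$.

Suppose that $t\ge2$ values of $j$ give the same $i$. Then the diagonal entry $(i,k)$ of $\mathbf P\Lambda\mathbf P^{\mathsf T}$ is at least $0.9\,t\lambda_k$. By (14), only $o(n)$ values of $j$ take part in such collisions. We may thus complete $\pi_s$ to a permutation after changing $o(n)$ values.

*Step 4: stabilizers.* For most $j$, the column $\mathbf P_{(j,k)}$ is within $o(1)$ of a signed basis vector with index $(j\cdot s,k)$. By (13), Step 1 and condition 2,
$$\min_\pm\|v'_{jk}\pm v_{j\cdot s,k}\|_2=o(1).$$
When exactly one of these two features is nonzero, their sum and difference have modulus $\delta^{-1/2}$. Hence, for most $j$,
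$$\Pr(e_{j,sw}\ne e_{j\cdot s,w})=o(\delta)\qquad\text{whenever }w,sw\in\mathcal W.$$
The same relation, read backwards, handles $s^{-1}$. Induction on word length shows that, for most $i$,
$$\Pr(e_{iw}\ne e_{i\cdot w,\emptyset})=o(\delta)\qquad\text{for all }w\in\mathcal W.$$
By condition 3 for the features $z_{i\emptyset}$, and by (10), most $i$ also satisfy
$$\Pr(e_{i\emptyset}=e_{i\cdot w,\emptyset}=1)=o(\delta)\qquad\text{whenever }w\in\mathcal W,\ i\cdot w\ne i.$$
For most $i$, therefore, the event $e_{i\emptyset}=1$ has probability $\delta(1+o(1))$. Given this event, $\{w:e_{iw}=1\}$ is the stabilizer of $i$ in $\mathcal W$ with probability $1-o(1)$. It follows that $\mathrm{cost}\ge\mathrm{rej}(\pi)-o(1)\ge r_n-o(1)$. ∎

**Lemma 5.** *Every law $P$ of $\Xi^n$ satisfies $\mathcal L(P)\ge\varepsilon^2\big(a+\zeta(r_n-o(1))\big)$.*

*Proof.* 1) *Reduction to a convex function.* By convexity, Jensen's inequality in (7), and $D+\Delta\succeq0$,
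$$\mathcal L_1\ge\partial_D\phi(M_0,1)\ge\partial_D\phi(M_0)\ge-\partial_\Delta\phi(M_0).$$
Shearer's inequality for the triples, given the Gaussian output, gives
$$\phi(M_0,\rho)-\phi(M_0)\le\rho[\phi(M_0,1)-\phi(M_0)].$$
The last bracket is at least $\mathrm{Def}:=\frac1nD(P_{b^n}\|\mathrm{uniform})$. Hence $\mathcal L_2\ge\delta^2\varepsilon\,\mathrm{Def}$.

On $[0,1]^2$ define
$$F(t,\theta)=\varepsilon^{-2}\big[\phi(M_0+t\Delta+\theta W)-\phi(M_0)-t\,\partial_\Delta\phi(M_0)\big].$$
This function is convex, with $F(0,0)=0$, $F(t,0)\ge0$ and $F_\theta\ge0$. By (6),
$$\mathcal L/\varepsilon^2\ge F(1,1)+\delta^2\mathrm{Def}/\varepsilon+\zeta\,\mathrm{cost}.\tag{16}$$

2) *A sharp lower bound.* Consider a point at which $F_\theta\le2a$. By (7), the conditional means of the features $v,v',z$ have total expected square at most $4a\varepsilon n/\delta$. Each of $v_k^2$ and $z_\emptyset^2$ equals $1$ plus an $O_\zeta(1)$ multiple of a feature $z_w$. For small $\varepsilon$, the conditional matrix $\Gamma$ therefore satisfies $\mathbb E\,\mathrm{tr}\,\Gamma\ge(4a-\delta)n$. Since $W$ dominates the form $|v|^2+z_\emptyset^2$, we have $\|\widehat W\|\ge\|\Gamma\|$. At such a point, (7) gives
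$$F_{\theta\theta}\ge2a-\delta+\frac1{2n}\mathbb E\|\Gamma-I\|^2.\tag{17}$$
The derivative $F_\theta$ is nonnegative and nondecreasing in $\theta$. So (17) implies $F_\theta\ge(2a-\delta)\theta$ everywhere. Thus $\tilde F=F-a\theta^2$ satisfies
$$\tilde F_\theta\ge-\delta,\qquad\tilde F\ge-\delta.\tag{18}$$

3) *A point with both second derivatives controlled.* If $\mathcal L/\varepsilon^2>a+2\zeta$, the lemma holds because $r_n\le1$. Assume otherwise. Then (16) and (18) give
$$\mathrm{Def}\le3\zeta\varepsilon/\delta^2,\qquad\tilde F(1,\theta)\le3\zeta\quad(0\le\theta\le1).$$
For $\theta\le t$, convexity gives
$$F(t,\theta)\le tF(1,\theta/t)\le a\theta^2/t+3\zeta.\tag{19}$$
Put $\gamma=\zeta^{1/3}\le\frac14$. On the square $[1-\gamma,1]\times[0,\gamma]$, (18) and (19) imply $|\tilde F|=O(\gamma^3)$. Integrate $\tilde F_{tt}+\tilde F_{\theta\theta}$ against a smooth probability density supported inside this square, obtained by scaling a fixed density. Two integrations by parts bound the result by $O(\gamma)$. Some point of the square therefore has
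$$F_{tt}+F_{\theta\theta}\le2a+O(\gamma).$$
At this point, convexity and (19) also give $F_\theta\le4F(t,\frac12)\le\frac43a+12\zeta\le2a$. So (17) applies, and with (7) we obtain
$$\mathbb E\|\widehat\Delta\|^2+\mathbb E\|\Gamma-I\|^2=O(\gamma n).$$

4) *Conditioning.* Let $G^n$ be the Gaussian observation at the chosen point. Since $I(\Xi^n;G^n)=O_\zeta(\varepsilon n)$,
$$\mathbb E\,D(P_{b^n|G^n}\|\mathrm{uniform})\le n\,\mathrm{Def}+O_\zeta(\varepsilon n).$$
For small $\varepsilon$, this is at most $\delta n$, and the bound on conditional means in part 2 is at most $\delta^3n$. By Markov's inequality, the conditional law given $G^n$ satisfies all four conditions of Lemma 4 with probability $1-o(1)$. The cost is nonnegative and linear in the law, so $\mathrm{cost}(P)\ge r_n-o(1)$. Finally, (16) and (18) give $\mathcal L/\varepsilon^2\ge a-\delta+\zeta(r_n-o(1))$, and $\delta=\zeta^2$. ∎

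### D. Proof of Proposition 1

Since $I(\Xi^n;C^n)\le n\mathsf C$, Lemmas 3 and 5 show that, uniformly in $n$,
$$\Psi_n^*=(\kappa+1)\mathsf C-a\varepsilon^2-\zeta\varepsilon^2(r_n+o(1)).\tag{20}$$
It remains to make the channels finite and rational, and to check the more capable order.

Quantize separately the three Gaussian vectors used to realize $A,B,C$, with a fine grid on a large cube and one overflow symbol. For each resulting output $[Y]$, memorylessness gives
$$0\le I(\Xi^n;Y^n)-I(\Xi^n;[Y]^n)\le n\max_{P_\Xi}I(\Xi;Y|[Y]).$$
The maximum can be made as small as desired, effectively. Indeed, likelihood ratios are almost constant on each cell, and overflow is uniformly rare.

Next round the transition probabilities of the quantized vectors to rationals. By coupling and Fano's inequality, this also has an arbitrarily small effect per letter, uniformly in $n$ and in the input law. Keep $c$ unchanged, and make the total change in $\Psi_n^*$ at most $\zeta^2\varepsilon^2$. The output $C$ remains a function of $A$.

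The triple is unchanged by these operations, so
$$I(\Xi;C)\ge\frac\rho2\big[H(\mu)+H(\mu+\Xi^\circ)\big]\ge\frac14H(\Xi).$$
For small $\varepsilon$, the Gaussian output laws of $B$ have a common component of mass at least $7/8$. After quantization and sufficiently fine rounding, this mass is at least $3/4$. Thus $B$ is degraded with respect to an erasure channel that reveals $\Xi$ with probability $1/4$, and $I(\Xi;B)\le H(\Xi)/4$. Hence $C$ is more capable than $B$.

Apply Lemma 2 with $\tau=\zeta^2\varepsilon^2$, and put $\beta=\beta_0+(\kappa+1)\mathsf C-a\varepsilon^2$. Then (20) gives (4). ∎

## VI. Conclusion

We studied how far the secrecy capacity theorem for the degraded broadcast channel extends when the eavesdropper is no longer last in the degradation chain. A single-letter formula holds if at most one receiver is incomparable with the eavesdropper in the less noisy order. With two such receivers, no algorithm approximates the region for all finite rational channels, even when both receivers are more capable than the eavesdropper. No fixed block length makes secret superposition coding optimal throughout that class. Our alphabets grow with the subgroup test, and the case of fixed alphabets remains open.
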